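# Learning Models and Evaluating Policies under Partial Observability When Every Episode Has Its Own Unknown Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted partial models give consistent off-policy estimates under partial observability, but they require the probabilities with which the logged actions were chosen. We remove this requirement, even when every episode comes from a different unknown memoryless policy, possibly chosen after seeing earlier episodes. Our method returns a partial model that converges almost surely to the off-policy model, with finite-sample bounds for the model and for its predicted return. We also determine the statistical cost. With $N$ observations, two actions, horizon $T$ and support constant $\varepsilon$, about $N\varepsilon^{-(2T-1)}$ episodes suffice to estimate the return to any fixed accuracy. A matching lower bound holds for small fixed accuracy once $N\gtrsim T^3/\varepsilon$. Both statements are up to logarithms and powers of $T$. Thus the cost is only linear in the number of observations, while the horizon exponent is essentially twice that of importance sampling.

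**Keywords:** Partial Observability, Unknown Behavior Policies, Off-Policy Evaluation

## 1. Introduction

Offline datasets are often assembled from the decisions of many agents. A hospital record pools the choices of many clinicians, and a replay buffer pools successive versions of a learning agent. Such data rarely record who acted or with what probabilities. When the state is observed, behavior-agnostic methods can use the Markov property to do without this information (Nachum et al., 2019; Chen et al., 2020). When it is not, the transition frequencies between observations themselves depend on how the data were collected.

Chaudhari, Thomas and da Silva (2023) correct this dependence with *importance-weighted partial models* (IWPM). Under a support assumption, they prove that IWPM converges almost surely to the partial model of the evaluation policy and predicts its return consistently (their Theorems 3 and 4). Chaudhari et al. (2024) extend this to state abstractions. Multiple behavior policies are allowed, but their action probabilities must be known. The finite-sample results of Hu and Wager (2023), under mixing, and of Zhang and Jiang (2025), under coverage and revealing conditions, are also stated for a known behavior policy. So is the exponential lower bound of Jajoo (2026). One can estimate a behavior policy from the logs (Hanna et al., 2019). For one decision step and one unknown policy, the minimax rate is known (Zeng et al., 2024; Tan and Syrgkanis, 2026).

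We show that both IWPM guarantees can be obtained with *no knowledge of the behavior policies*, each of which may be seen only once. We add finite-sample rates (Theorems 4 and 5) and a lower bound (Theorem 7). No assumption is made on the hidden dynamics. The table gives the number of episodes needed for a small fixed error in the return, with two actions, omitting logarithms and powers of $T$.

| Behavior policies | Episodes | Source |
|---|---|---|
| Known | at most $\varepsilon^{-T}$ | importance sampling |
| One, unknown, memoryless | at most $N\varepsilon^{-T}$ | Proposition 6 |
| **One per episode, unknown, memoryless** | $N\varepsilon^{-(2T-1)}$, **tight for** $N\gtrsim T^3/\varepsilon$ | **Theorems 5 and 7** |
| One, unknown, history-dependent | at least $(N-1)^T$ | from Zeng et al. (2024) |

## 2. Problem Setup

**Environment and data:** The environment $M$ is an episodic partially observable Markov decision process (POMDP). Its state space is arbitrary, its action set $\mathcal A$ is finite, and its observation set $\mathcal O$ has $N$ elements. An episode is $H=(O_1,A_1,R_1,\dots,O_T,A_T,R_T)$, scaled so that $\sum_t|R_t|\le1$. An observation $\bot\in\mathcal O$ marks termination, and $O_{T+1}=\bot$. It is absorbing and gives zero reward, and all policies take the same fixed action there.

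The evaluation policy $\pi_e(o,a)$ is known, and $J(\pi_e;M)$ is its expected return. Episode $i\le n$ is generated by an unknown memoryless policy $\pi_i$, which may depend on the time step. The behavior policies are **fixed** if they are all chosen before data collection. They are **adaptive** if $\pi_i$ may depend on episodes $1,\dots,i-1$. We keep the support assumption of IWPM.

**Assumption 1** *There is $\varepsilon\in(0,1/2]$ such that $\pi_e(o,a)>0$ implies $\pi_{i,t}(o,a)\ge\varepsilon$, for all $i,t,o,a$.*

**Partial models:** Let $\mathcal Q$ be the set of episode laws that $\pi_e$ induces in environments of this form, and let $Q_e\in\mathcal Q$ be the true one. Write $\mathbf 1_t\{o,a,o'\}$ for the indicator that $(O_t,A_t,O_{t+1})=(o,a,o')$. For $Q\in\mathcal Q$ and $o\ne\bot$, put

$$C_Q(o,a,o')=\mathbb E_Q\sum_t\mathbf 1_t\{o,a,o'\},\qquad U_Q(o,a,o')=\mathbb E_Q\sum_tR_t\mathbf 1_t\{o,a,o'\},$$

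and let $d_Q$ be the law of $O_1$. The **partial model** $M_Q$ is the Markov decision process over observations with initial law $d_Q$, transition probabilities proportional to $C_Q(o,a,\cdot)$, and rewards $U_Q/C_Q$. It runs until it reaches $\bot$, and unvisited pairs lead to $\bot$ with zero reward. The limit of IWPM is $M_{Q_e}$. We measure model error by

$$\Delta(Q)=T^{-1}\|C_Q-C_{Q_e}\|_1+\|U_Q-U_{Q_e}\|_1+\|d_Q-d_{Q_e}\|_1 .$$

If $\Delta(Q)\to0$, then every model parameter that $\pi_e$ can encounter converges.

**Notation:** We write $\lesssim$ for inequality up to a universal constant, $\mathbb E_e$ for $\mathbb E_{Q_e}$, and $V=\varepsilon^{-T}$. Let $X_t=(O_1,A_1,\dots,O_t,A_t)$. For such a sequence $x$, let $\pi(x)$ be the product of the probabilities that $\pi$ assigns to its actions. A *mixture* $b$ draws a policy at the start of an episode, and $b(x)$ is the corresponding average of $\pi(x)$.

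For a mixture of behavior policies, define $w_b(x)=\pi_e(x)/b(x)$, with value zero if $\pi_e(x)=0$. The usual change of measure gives

$$\mathbb E_b[w_b(X_t)\varphi]=\mathbb E_e\varphi,\qquad w_b(X_t)\le\varepsilon^{-t},\qquad \mathbb E_b\,w_b(X_t)^2\le\varepsilon^{-t},\tag{1}$$

for every bounded function $\varphi$ of the episode up to $O_{t+1}$.

## 3. Challenges Arising from Unknown Behavior Policies

A single episode does not identify the policy that generated it. Two natural ways around this are to pool the episodes or to condition on whole histories. Both have serious drawbacks.

**Pooling Is Inconsistent:** Take two steps, two actions and one observation per step. The hidden state remembers $A_1$, and the final reward is $\mathbf 1\{A_1=A_2\}$. A uniform $\pi_e$ has return $1/2$. Suppose that half of the behavior policies choose action 1 with probability $\varepsilon<1/2$, and the others with probability $1-\varepsilon$. The pooled memoryless estimate converges to $\pi_e$, so all estimated weights tend to one. IWPM with these weights predicts $\varepsilon^2+(1-\varepsilon)^2$ in the limit. The error arises because a mixture of memoryless policies has memory.

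**Whole Histories Are Too Numerous:** Treating the mixture as an arbitrary history-dependent policy restores consistency. However, $T$ observations can encode a covariate with $d=(N-1)^T$ values. An unrestricted behavior policy at the last step then forces a sample size of order $d/\log d$ (Zeng et al., 2024, Theorem 2). To do better we must use the structure of the mixture, although it has as many components as there are episodes.

## 4. Our Approach: Behavior-Agnostic Partial Models

We start from the fact that partial models preserve returns (Chaudhari et al., 2023, Lemma 2; 2024, Theorem 3.1).

**Lemma 2** *For every $Q\in\mathcal Q$, $J(\pi_e;M_Q)=\mathbb E_Q\sum_tR_t$.*

Our main tool is one finite class whose convex hull approximates the weights of every possible mixture. Draw a list of deterministic policies from a mixture $b$. The position of the first policy that agrees with $x$ has mean $1/b(x)$, as in geometric resampling (Neu and Bartók, 2013). We cannot sample this list, but we can enumerate short descriptions of all relevant lists.

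Set $\ell=\log(4Tn^2)$, $m=\lceil\ell\varepsilon^{-(T-1)}\rceil$ and $k=\lceil m/\varepsilon\rceil$. A *table* $B$ assigns to each $(s,o,a)\in[T]\times\mathcal O\times\mathcal A$ a set $B_{s,o,a}\subseteq[k]$ with at most $m$ elements. Let $\mathcal F$ consist of the functions

$$f_B(x)=\pi_e(x)\cdot\min\bigcap_{s\le t}B_{s,o_s,a_s},\qquad x=(o_1,a_1,\dots,o_t,a_t),$$

where $\min\emptyset=0$. Counting tables gives

$$\log(2|\mathcal F|)\le D:=\log2+mTN|\mathcal A|\log(ek/m),$$

$$VD\lesssim\Gamma_n:=TN|\mathcal A|\,\varepsilon^{-(2T-1)}\log(1/\varepsilon)\log(2nT).$$

**Lemma 3** *For every mixture $b$ of memoryless policies satisfying Assumption 1, there is a random $f\in\mathcal F$ such that, for all $x$,*

$$|\mathbb Ef(x)-w_b(x)|\le 2w_b(x)/n,\qquad \mathbb Ef(x)^2\le2w_b(x)^2.\tag{2}$$

We use $\mathcal F$ to estimate $\mathbb E_eG$ for any statistic $G(H)\in[0,1]$, and then fit a model to these estimates.

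**Fixed behavior policies:** Shuffle the episodes and process them in order. Before reading episode $i$, choose forecasts $q_t^i(x)\in[0,1]$ for all sequences $x$ of each length $t$. After reading it, set

$$v_t^i=\sum_a\pi_e(O_t^i,a)\,q_t^i(X_{t-1}^i,O_t^i,a),\qquad v_{T+1}^i=G(H_i),\qquad z_t^i=v_{t+1}^i-q_t^i(X_t^i).$$

The forecasts are determined by the potentials

$$\Phi_t^i=\sum_{f\in\mathcal F}\sum_{\sigma=\pm1}\prod_{j\le i}\exp\Big(\sigma\eta_tf(X_t^j)z_t^j-\tfrac18\eta_t^2f(X_t^j)^2\Big),\qquad\eta_t=2\sqrt{D\varepsilon^t/n}.$$

Specifically, $q_t^i(x)$ is the smallest value that ensures $\Phi_t^i\le\Phi_t^{i-1}$ whenever $X_t^i=x$, whatever $v_{t+1}^i\in[0,1]$ turns out to be. Appendix B shows that it exists. The estimate is $\hat G=n^{-1}\sum_iv_1^i$.

This is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). The idea of replacing propensity weighting by a predictor that is accurate against a class of weights appears in Kim et al. (2022).

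**Adaptive behavior policies:** Let $h=\lceil\sqrt{n/(VD)}\rceil$. Let $\mathcal W$ contain the functions $\min\{V,(f_1+\dots+f_h)/h\}$ with all $f_j\in\mathcal F$. Let $\mathcal S$ contain the sets $\{x:g(x)>g'(x)\}$ for $g,g'\in\mathcal W$, and their complements. For $w=(w_1,\dots,w_T)\in\mathcal W^T$, with $w_0=1$, define

$$r_t(w,S)=w_t(X_t)\mathbf 1_S(X_t)-w_{t-1}(X_{t-1})\sum_a\pi_e(O_t,a)\mathbf 1_S(X_{t-1},O_t,a).$$

Write $\mathbb E_n$ for the sample average. Choose $\hat w$ to minimize $\max_{t\le T,\,S\in\mathcal S}|\mathbb E_nr_t(w,S)|$, and put $\hat G=\min\{1,\mathbb E_n[\hat w_T(X_T)G]\}$. The comparison sets follow Yatracos (1985).

**Fitting the model:** Let $\mathcal G$ contain the statistics

$$\frac1T\sum_t\mathbf 1_E(O_t,A_t,O_{t+1}),\qquad \frac12+\frac12\sum_tR_t\mathbf 1_E(O_t,A_t,O_{t+1}),\qquad\mathbf 1\{O_1\in E'\},$$

for all $E\subseteq(\mathcal O\setminus\{\bot\})\times\mathcal A\times\mathcal O$ and $E'\subseteq\mathcal O$. Let $G_0=(1+\sum_tR_t)/2$. Define

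$$\begin{aligned}\alpha_n&=\sqrt{\Gamma_n/n},&\beta_n&=\alpha_n+\sqrt{N^2|\mathcal A|V/n}&&\text{for fixed policies},\\ \alpha_n&=T(\Gamma_n/n)^{1/4},&\beta_n&=\alpha_n+T\sqrt{N^2|\mathcal A|V/n}&&\text{for adaptive policies}.\end{aligned}$$

Choose $\hat Q_n\in\mathcal Q$ within an additive 1 of the infimum of

$$\mathcal L(Q)=\alpha_n^{-1}|\mathbb E_QG_0-\hat G_0|+\beta_n^{-1}\max_{G\in\mathcal G}|\mathbb E_QG-\hat G|.$$

The behavior-agnostic partial model is $\hat M_n=M_{\hat Q_n}$. We refit it only when $n$ is a power of two, which changes the bounds by a constant factor.

**Theorem 4** *Under Assumption 1, $\mathbb E\,\Delta(\hat Q_n)\lesssim\beta_n$ and $\Delta(\hat Q_n)\to0$ almost surely, for both fixed and adaptive behavior policies.*

**Theorem 5** *Under Assumption 1, the same model satisfies*

$$\mathbb E\,\big|J(\pi_e;\hat M_n)-J(\pi_e;M)\big|\lesssim\begin{cases}\sqrt{\Gamma_n/n}&\text{for fixed behavior policies},\\ T(\Gamma_n/n)^{1/4}&\text{for adaptive behavior policies}.\end{cases}$$

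*In both cases $J(\pi_e;\hat M_n)\to J(\pi_e;M)$ almost surely.*

If $\varepsilon$ is unknown, running the method with $\min\{1/2,1/\log(2n)\}$ in its place preserves the almost sure statements.

The method also extends to other policy classes. The sample size is then linear in the log-size of a cover of the class and does not depend on $N$.

**Proposition 6** *Let the behavior policies be fixed. Allow them to depend on all past observations and actions, with Assumption 1 holding at every history. Let $\mathcal B$ be a known finite set of $[0,1]$-valued functions. Suppose each $\pi_i$ has some $\tilde\pi\in\mathcal B$ with $\pi_i(x)\le\tilde\pi(x)\le(1+1/n)\pi_i(x)$ whenever $\pi_e(x)>0$. Then the return can be estimated with expected error*

$$\lesssim\sqrt{\varepsilon^{-2T}\log(2|\mathcal B|)\log(2n)/n}.$$

*If all $\pi_i$ are known to be equal, this improves to $\lesssim\sqrt{\varepsilon^{-T}\log(2|\mathcal B|)/n}$. For memoryless policies one can take $\log|\mathcal B|\lesssim TN|\mathcal A|\log(2Tn/\varepsilon)$.*

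All proofs are in the Appendix.

## 5. Optimality

The doubled exponent in $\Gamma_n$ cannot be avoided. Let $\mathcal A=\{0,1\}$ and let $\pi_e$ always choose 1. Define $\mathcal R_n=\inf_{\hat J}\sup\mathbb E|\hat J-J(\pi_e;M)|$. The infimum is over all estimators. The supremum is over environments and over fixed sequences of time-independent memoryless policies satisfying Assumption 1.

**Theorem 7** *There are universal constants $c,c_0>0$ with the following property. Let $T\ge2$, $N\ge c_0T^3/\varepsilon$ and $L=\lceil\log(100N^2\varepsilon^{-T})\rceil$.*

*(a) If $n\le cN\varepsilon^{-(2T-1)}/L^5$, then $\mathcal R_n\ge c$.*

*(b) For every integer $1\le r\le\varepsilon N/(8T)$, if $n\le crN\varepsilon^{-(2T-2)}/L$, then $\mathcal R_n\ge c/\sqrt r$.*

Part (a) matches both cases of Theorem 5 at fixed accuracy, up to logarithms and powers of $T$. Within its range, part (b) matches the rate $\sqrt{\Gamma_n/n}$ up to such factors and $\varepsilon^{-1/2}$.

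The construction explains the doubling. A mixture can contain about $\varepsilon^{-(T-1)}$ specialists, each of which tends to follow one particular sequence of observations to its end. A completed sequence then nearly identifies the specialist. This lets the mixture use a separate last-step policy for each sequence. Completed episodes are exponentially rare, and they must be shared among exponentially many unknown policies.

## 6. Conclusion

Consistent partial models can be learned without behavior probabilities, even when the behavior policy changes in every episode. For large observation sets, the number of episodes needed to evaluate a policy is linear in $N$ and has horizon exponent $2T-1$.

These results are statistical. The estimators enumerate very large classes, and we report no experiments. We do not claim that the exponent $1/4$ for adaptive policies, or the additional term in $\beta_n$, is optimal.

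## Appendix A. Proofs of the Lemmas

**Proof of Lemma 2.** We include the argument for completeness. Let $\mu(o)=\sum_{a,o'}C_Q(o,a,o')$. Actions under $Q$ follow $\pi_e$, so $\sum_{o'}C_Q(o,a,o')=\mu(o)\pi_e(o,a)$.

Let $P$ be the transition matrix of $\pi_e$ in $M_Q$, restricted to nonterminal observations with $\mu(o)>0$. Counting arrivals gives $\mu=d_Q+\mu P$ on this set. From each such observation, an episode supplies a path of positive-probability transitions to $\bot$. Hence $P^j\to0$ and $\mu=\sum_{j\ge0}d_QP^j$. The expected transition counts in the model are therefore $C_Q$, and its return is $\sum U_Q=\mathbb E_Q\sum_tR_t$. ∎

**Proof of Lemma 3.** Independently for $l=1,2,\dots$, draw a policy $\pi$ from $b$. Then draw $g_l(s,o)\sim\pi_s(o,\cdot)$ independently for all $(s,o)$. Let $B_{s,o,a}$ consist of the first $m$ indices $l$ with $g_l(s,o)=a$, discarding any larger than $k$. Take $f=f_B$.

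Fix $x$ of length $t$ with $\pi_e(x)>0$, since otherwise (2) is trivial. Say that $l$ *agrees at $s$* if $g_l(s,o_s)=a_s$. Let $K$ be the first index that agrees at every $s\le t$. It is geometric with parameter $b(x)\ge\varepsilon^t$, so $\mathbb EK=1/b(x)$ and $\mathbb EK^2\le2/b(x)^2$.

Each $B_{s,o_s,a_s}$ is an initial segment of the indices that agree at $s$. If these sets intersect, their smallest common element is therefore $K$. Thus $f(x)=\pi_e(x)K\mathbf 1_{\mathcal E^c}$, where $\mathcal E$ is the event that the intersection is empty.

On $\mathcal E$, either $K>k$, or for some $s$ none of the first $m$ indices that agree at $s$ agrees everywhere. Conditional on agreement at $s$, agreement everywhere has probability

$$\frac{\mathbb E\,\pi(x)}{\mathbb E\,\pi_s(o_s,a_s)}\ge\varepsilon^{t-1}.$$

The successive draws that agree at $s$ are independent samples from this conditional law. Consequently

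$$\Pr(\mathcal E)\le(1-\varepsilon^t)^k+t(1-\varepsilon^{t-1})^m\le(T+1)e^{-\ell}\le\frac1{2n^2}.$$

Cauchy–Schwarz gives $\mathbb E[K\mathbf 1_{\mathcal E}]\le1/(nb(x))$. Both parts of (2) follow. ∎

## Appendix B. Fixed Behavior Policies

**Lemma 8** *Suppose that $\log(2|\mathcal F|)\le D$ and that some random $f\in\mathcal F$ satisfies (2) for the uniform mixture $b$ of $\pi_1,\dots,\pi_n$. For any finite family $\mathcal G'$ of $[0,1]$-valued statistics, the forecasting estimates satisfy*

$$\mathbb E\max_{G\in\mathcal G'}|\hat G-\mathbb E_eG|\lesssim\sqrt{V(D+\log|\mathcal G'|)/n}.$$

**Proof.** The error is at most one, so we may assume that the right side is at most one.

*The forecasts exist.* With forecast $q$ and outcome $y=v_{t+1}^i$, the new potential has the form

$$F(q,y)=\sum_jc_j\exp\big(\lambda_j(y-q)-\lambda_j^2/8\big),\qquad c_j>0,\quad\sum_jc_j=\Phi_t^{i-1}.$$

Hoeffding's lemma gives $qF(q,1)+(1-q)F(q,0)\le\Phi_t^{i-1}$. If $F(0,1)\le F(0,0)$, take $q=0$. If $F(1,0)\le F(1,1)$, take $q=1$. Otherwise continuity gives a $q$ with $F(q,0)=F(q,1)$. In each case $F(q,0)$ and $F(q,1)$ are at most $\Phi_t^{i-1}$, and convexity extends this to all $y\in[0,1]$. The admissible values of $q$ form a closed set, so there is a smallest one.

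Since $\Phi_t^n\le\Phi_t^0\le e^D$, every $f\in\mathcal F$ satisfies

$$\Big|\sum_if(X_t^i)z_t^i\Big|\le\frac D{\eta_t}+\frac{\eta_t}8\sum_if(X_t^i)^2.$$

Average over the random $f$ of (2), and use $|z_t^i|\le1$:

$$\Big|\sum_iw_b(X_t^i)z_t^i\Big|\le\frac D{\eta_t}+\frac{\eta_t}4\sum_iw_b(X_t^i)^2+\frac2n\sum_iw_b(X_t^i).\tag{3}$$

The right side does not depend on $G$. Each shuffled episode has the marginal law induced by $b$. By (1), the right side has expectation at most $\sqrt{Dn\varepsilon^{-t}}+2$.

*The effect of shuffling.* Condition on the first $i-1$ shuffled episodes and their original indices. Episode $i$ is then generated by the uniform mixture $b_i$ of the $n-i+1$ remaining policies. For each $x$, $b_i(x)$ is the mean of a sample without replacement from numbers in $[0,1]$ whose mean is $b(x)$. Its variance is at most $b(x)/(n-i+1)$. Applying (1) to $b_i$, and using $b(x)\ge\varepsilon^t$ when $\pi_e(x)>0$, gives

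$$\mathbb E|w_{b_i}(X_t^i)-w_b(X_t^i)|=\mathbb E\,\mathbb E_e\Big|1-\frac{b_i(X_t)}{b(X_t)}\Big|\le\sqrt{\frac{\varepsilon^{-t}}{n-i+1}}.\tag{4}$$

The sum over $i$ is at most $2\sqrt{n\varepsilon^{-t}}$.

*An unbiased comparison.* Define the doubly robust score (Jiang and Li, 2016)

$$Y_i=v_1^i+\sum_tw_{b_i}(X_t^i)z_t^i.$$

It is used only in the analysis. Given the past, the forecasts are fixed functions, and $\mathbb E_eq_t^i(X_t)=\mathbb E_ev_t^i$. By (1) and telescoping, $Y_i$ has conditional mean $\mathbb E_eG$. Since $\varepsilon\le1/2$, we have $|Y_i|\le\sum_{t=0}^T\varepsilon^{-t}\le2V$. Its conditional $L^2$ norm is at most $\sum_{t=0}^T\varepsilon^{-t/2}\le4\sqrt V$. Bernstein's inequality for martingales and a union bound give

$$\mathbb E\max_{G\in\mathcal G'}\Big|\frac1n\sum_iY_i-\mathbb E_eG\Big|\lesssim\sqrt{\frac{V\log(2|\mathcal G'|)}n}+\frac{V\log(2|\mathcal G'|)}n.$$

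Finally, (3) and (4) give

$$\mathbb E\max_{G\in\mathcal G'}\Big|\hat G-\frac1n\sum_iY_i\Big|\le\sum_{t=1}^T\Big((\sqrt D+2)\sqrt{\varepsilon^{-t}/n}+\frac2n\Big)\lesssim\sqrt{VD/n},$$

where we used $T\lesssim\sqrt V$. Adding the two bounds proves the lemma. ∎

## Appendix C. Adaptive Behavior Policies

**Lemma 9** *For any finite family $\mathcal G'$ of $[0,1]$-valued statistics, the adaptive estimates satisfy*

$$\mathbb E\max_{G\in\mathcal G'}|\hat G-\mathbb E_eG|\lesssim T(VD/n)^{1/4}+T\sqrt{V\log(|\mathcal G'|)/n}.$$

**Proof.** We may assume $n\ge VD$. Let $b$ be the uniform mixture of the realized policies. It is now random.

*Concentration.* Fix a function $\varphi(H)\in[0,V]$ and $\theta\in(0,1]$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$\mathbb E_{\pi_i}\exp\big(\pm\theta(\varphi-\mathbb E_{\pi_i}\varphi)/V\big)\le\exp\big(\theta^2\mathbb E_{\pi_i}\varphi/V\big).$$

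Apply Markov's inequality to the two resulting supermartingales. If $\theta=\sqrt{V\lambda/n}\le1$, then with probability at least $1-2e^{-\lambda}$,

$$|\mathbb E_n\varphi-\mathbb E_b\varphi|\le\theta(\mathbb E_b\varphi+1).\tag{5}$$

We need (5) for both terms of every $r_t(w,S)$ and for every $w_T(X_T)G$. There are at most $4Te^{3hD}+e^{hD}|\mathcal G'|$ such functions, and $D\ge\log(2nT)$. Hence some $\lambda\lesssim hD+\log|\mathcal G'|$ makes the total failure probability at most $1/n$.

Put $\zeta=\sqrt{2/h}+2/n$ and $\tau=\zeta+\theta$. The choice of $h$ gives

$$\tau\lesssim(VD/n)^{1/4}+\sqrt{V\log(|\mathcal G'|)/n}.$$

The lemma is trivial unless $T\tau\le1/20$. Assume this, and work on the event that (5) holds for all the listed functions.

*A good candidate.* Write $w_t^*=w_b(X_t)$. Average $h$ independent copies of the function in Lemma 3. At each $x$, the expected absolute error of the average is at most $\zeta w_b(x)$. Clipping at $V$ cannot increase this error. So there is $w^\circ\in\mathcal W^T$ with $\mathbb E_b|w_t^\circ-w_t^*|\le\zeta$ for every $t$.

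By (1), $\mathbb E_br_t(w^*,S)=0$. Therefore $|\mathbb E_br_t(w^\circ,S)|\le2\zeta$. Since $\mathbb E_bw_t^\circ\le2$, (5) gives $|\mathbb E_nr_t(w^\circ,S)|\le2\zeta+6\theta\le6\tau$. The minimizer $\hat w$ satisfies the same bound.

*Accuracy of the minimizer.* Taking $S$ to be the whole space gives $\mathbb E_n\hat w_t\le1+6T\tau\le1.3$. By (5), $\mathbb E_b\hat w_t\le2$. A second use of (5) gives $|\mathbb E_br_t(\hat w,S)|\le12\tau$ for all $t$ and $S$.

Now take $S=\{\hat w_t>w_t^\circ\}$. Subtract the residual on $S^c$ from the residual on $S$, for both $\hat w$ and $w^\circ$. This yields

$$\mathbb E_b|\hat w_t-w_t^\circ|\le2(12\tau+2\zeta)+\mathbb E_b|\hat w_{t-1}-w_{t-1}^\circ|.$$

By induction, $\mathbb E_b|\hat w_T-w_T^*|\le28T\tau+\zeta$. With (1) and (5), every $G\in\mathcal G'$ satisfies $|\hat G-\mathbb E_eG|\le28T\tau+\zeta+3\theta\le31T\tau$. The failure event adds at most $1/n$ to the expectation. ∎

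## Appendix D. Proofs of the Upper Bounds

**Proof of Theorems 4 and 5.** We have $\log|\mathcal G|\lesssim N^2|\mathcal A|$ and $VD\lesssim\Gamma_n$. Apply Lemma 8 or Lemma 9 to $\{G_0\}$ and to $\mathcal G$. This gives $\mathbb E\mathcal L(Q_e)\lesssim1$.

The loss depends on $Q$ through finitely many moments. We can therefore choose $\hat Q_n$ measurably from a countable family whose moment vectors are dense. By the triangle inequality,

$$\alpha_n^{-1}|\mathbb E_{\hat Q_n}G_0-\mathbb E_eG_0|+\beta_n^{-1}\max_{G\in\mathcal G}|\mathbb E_{\hat Q_n}G-\mathbb E_eG|\le2\mathcal L(Q_e)+1.$$

Splitting each $\ell_1$ norm into positive and negative parts gives $\Delta(Q)\le8\max_{G\in\mathcal G}|\mathbb E_QG-\mathbb E_eG|$. By Lemma 2, the error in the return is $2|\mathbb E_{\hat Q_n}G_0-\mathbb E_eG_0|$. This proves both expectation bounds.

The bounds are summable along $n=2^j$. The errors along this sequence are therefore almost surely summable, and so tend to zero. If $\varepsilon$ is replaced by $\min\{1/2,1/\log(2n)\}$, Assumption 1 holds with that value for all large $n$. The bounds gain only powers of $\log n$ and remain summable. ∎

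**Proof of Proposition 6.** Neither (1) nor Lemma 8 uses memorylessness, so it suffices to supply a class satisfying (2). Let $k=\lceil V\log(2n)\rceil$ and use the functions

$$f(x)=\pi_e(x)\sum_{j=0}^{k-1}\prod_{l=1}^j(1-\tilde\pi_l(x)),\qquad\tilde\pi_1,\dots,\tilde\pi_k\in\mathcal B.$$

There are at most $|\mathcal B|^k$ of them. Draw policies independently from $b$ and let $\tilde\pi_l$ be their approximants. When $\pi_e(x)>0$, their mean $\tilde b(x)$ lies in $[b(x),(1+1/n)b(x)]$. Thus

$$\mathbb Ef(x)=\pi_e(x)\frac{1-(1-\tilde b(x))^k}{\tilde b(x)}\in\big[(1-2/n)w_b(x),\,w_b(x)\big].$$

Let $K$ be the first success among coins with biases $\tilde\pi_l(x)$. Then $K$ is geometric with parameter $\tilde b(x)$, and $f(x)=\pi_e(x)\mathbb E[\min(K,k)\mid\tilde\pi_1,\dots,\tilde\pi_k]$. Jensen's inequality gives $\mathbb Ef(x)^2\le2w_b(x)^2$.

For a common behavior policy, use the functions $\pi_e/\tilde\pi$, set to zero where $\tilde\pi=0$. One of them satisfies (2) deterministically.

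For memoryless policies, round each action probability up to a multiple of $1/\lceil2Tn/\varepsilon\rceil$. This multiplies each relevant product by at most $(1+1/(2Tn))^T\le1+1/n$, and gives the stated size of $\mathcal B$. ∎

## Appendix E. Proof of Theorem 7

Steps 1 and 4 use moment matching, as in Wu and Yang (2016) and Zeng et al. (2024). Steps 2 and 3 realize the required behavior by a mixture of memoryless policies.

Put $\Xi=40L^2$ and $N_0=\lfloor N/2\rfloor$. We have $L\le6+2\log N+T\log(1/\varepsilon)$ and $\log^3(1/\varepsilon)\le2/\varepsilon$. A large enough $c_0$ therefore ensures $N_0\ge12\Xi L$. The remaining parameters are

$$\text{(a)}\quad r=1,\ \ \gamma=\frac1{16\varepsilon},\ \ \kappa=\frac1{144\,\Xi};\qquad\qquad\text{(b)}\quad\gamma=\frac1{32\sqrt r},\ \ \kappa=\frac14.$$

**Step 1: Two priors.** No polynomial $P$ of degree at most $L$ is within $1/16$ of $1/\xi$ on $[2,\Xi]$. Such a polynomial would have $\|P\|_\infty\le1$ and $|P(2)-P(4)|\ge1/8$. But Markov's polynomial inequality, $\|P'\|_\infty\le2L^2\|P\|_\infty/(\Xi-2)$, gives $|P(2)-P(4)|\le4/38<1/8$.

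By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm one annihilates these polynomials and integrates $1/\xi$ to at least $1/16$. Doubling its positive and negative parts gives probability measures $\nu_0,\nu_1$ on $[2,\Xi]$. Their first $L$ moments agree, and their means of $1/\xi$ differ by at least $1/8$.

Let $\mu_j(d\xi)=\nu_j(d\xi)/(\xi-1)$, with the remaining mass placed at 1. Then

$$\mathbb E_{\mu_j}(\xi-1)^p=\mathbb E_{\nu_j}(\xi-1)^{p-1}\quad(p\ge1),\qquad\mathbb E_{\mu_j}[1/\xi]=1-\mathbb E_{\nu_j}[1/\xi].$$

So $\mu_0$ and $\mu_1$ live on $[1,\Xi]$, have mean 2, and share their first $L$ moments. Their means of $1/\xi$ differ by at least $1/8$.

**Step 2: The environment.** Consider words of length $T-1$ over an alphabet of $\lceil T/\varepsilon\rceil$ letters. Put $\varepsilon_1=2\varepsilon$ and $\varepsilon_t=\varepsilon$ for $t>1$, and define

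$$\Lambda(u,u')=\prod_{t<T}\varepsilon_t^{\mathbf 1\{u_t\ne u_t'\}},\qquad W=\max\{1,\lfloor\kappa\varepsilon^{-(T-1)}/24\rfloor\}.$$

We claim that some set $\mathcal U$ of $W$ words satisfies

$$\sum_{u'\in\mathcal U\setminus\{u\}}\Lambda(u,u')\le\kappa\qquad\text{for all }u\in\mathcal U.\tag{6}$$

This is trivial for $W=1$. Otherwise draw $2W$ independent uniform words. Each pair has $\mathbb E\Lambda\le\prod_{t<T}(\varepsilon_t+\varepsilon/T)\le6\varepsilon^{T-1}$. For some draw, the average off-diagonal row sum is at most $12W\varepsilon^{T-1}\le\kappa/2$. Keep $W$ words whose row sums are at most $\kappa$. They are distinct because $\kappa<1$, which proves the claim. Note that $\kappa\varepsilon^{-(T-1)}/48\le W\le\varepsilon^{-T}$.

A *group* is a pair $g=(u,j)\in\mathcal U\times[r]$, and a *cell* is a pair $(g,v)$ with $v\in[N_0]$. The number of cells is $Z=WrN_0\le e^L/100$. Each cell has a parameter $\xi_{g,v}\in[1,\Xi]$. Call the parameters *valid* if $\sum_v\xi_{g,v}\le4N_0$ in every group.

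For valid parameters, the environment draws its hidden state as follows. It draws $g$ uniformly. It then draws $v\in[N_0]$ with probability $(\xi_{g,v}+\gamma)/(N_0(4+\gamma))$, and $v=0$ with the remaining probability. Finally it draws a reward bit with mean $1/\xi_{g,v}$, or zero if $v=0$.

The observations are $(1,u_1,j)$ at step 1, then $(t,u_t)$ for $1<t<T$, and $(T,v)$ at step $T$. Action 0 ends the episode with no reward. Action 1 advances, and at step $T$ pays the bit. This uses at most $\lceil T/\varepsilon\rceil(r+T-2)+N_0+2\le N$ observations. The return is

$$J(\pi_e;M)=\frac1{4+\gamma}\Big(1+\frac\gamma Z\sum_{g,v}\frac1{\xi_{g,v}}\Big).\tag{7}$$

**Step 3: The behavior policies.** For each episode, draw $(u',\sigma)$ independently and uniformly from $\mathcal U\times\{\pm1\}^r$. These draws define a prior over fixed sequences of policies. Policy $(u',\sigma)$ chooses action 1 with probability

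- $\frac{3+\sigma_j}4\,\varepsilon_1^{\mathbf 1\{y\ne u_1'\}}$ at observation $(1,y,j)$;
- $\varepsilon^{\mathbf 1\{y\ne u_t'\}}$ at observation $(t,y)$, for $1<t<T$;
- $\theta(u',\sigma,v)$ at observation $(T,v)$ for $v\ge1$, and 1 at all other observations.

Assumption 1 holds provided that $\theta\in[\varepsilon,1]$. By (6), an episode draws a given group $(u,j)$ and reaches step $T$ with probability

$$\frac3{4W^2r}\sum_{u'}\Lambda(u,u')\le\frac1{W^2r}.\tag{8}$$

Let $\bar\Lambda$ be the matrix $\Lambda$ on $\mathcal U$ with its rows normalized to sum to one. By Bayes' rule, an episode that reaches step $T$ in cell $((u,j),v)$ takes action 1 with probability

$$\sum_{u'}\bar\Lambda(u,u')\,\mathbb E_\sigma\big[(1+\sigma_j/3)\,\theta(u',\sigma,v)\big].\tag{9}$$

We choose $\theta$ so that (9) equals

$$\rho_{g,v}=\frac{3\xi_{g,v}}{4(\xi_{g,v}+\gamma)}.$$

In the maximum row-sum norm, (6) gives $\|\bar\Lambda-I\|\le2\kappa\le1/2$. Hence $\|\bar\Lambda^{-1}\|\le2$ and $\|\bar\Lambda^{-1}-I\|\le4\kappa$. Also, $\bar\Lambda^{-1}$ fixes constant vectors. Put $\rho'=\bar\Lambda^{-1}\rho$, acting on the index $u$. It suffices to make the expectation in (9) equal to $\rho'_{(u',j),v}$.

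*Case (a).* Here $4\varepsilon/3\le\rho\le\min\{3/4,12\varepsilon\Xi\}$ in every cell. Thus $|\rho'-\rho|\le48\kappa\varepsilon\Xi=\varepsilon/3$, and $\rho'\in[\varepsilon,1]$. Take $\theta(u',\sigma,v)=\rho'_{(u',1),v}$.

*Case (b).* Here $|\rho-3/4|\le3\gamma/4$, so $|\rho'-3/4|\le3\gamma/2$. Fix $u'$ and $v$, and let $z_j=12(\rho'_{(u',j),v}-3/4)$. Then $\|z\|_2\le18\gamma\sqrt r<1/\sqrt3$.

Consider the vectors $\mathbb E[\sigma\psi(\sigma)]$, as $\psi$ ranges over odd functions from $\{\pm1\}^r$ to $[-1,1]$. They form a compact convex set with support function $a\mapsto\mathbb E|\langle a,\sigma\rangle|$. Khintchine's inequality gives $\mathbb E|\langle a,\sigma\rangle|\ge\|a\|_2/\sqrt3$, so this set contains $z$. For the corresponding $\psi$, take $\theta=(3+\psi)/4\in[1/2,1]$. The expectation in (9) is then $3/4+z_j/12=\rho'_{(u',j),v}$, as required.

In both cases, the law of the data before step $T$ does not depend on $\xi$. Given that step $T$ is reached in group $g$, the outcomes $(v,A_T,R_T)=(v,1,1),(v,1,0),(v,0,0)$ for $v\ge1$ have probabilities

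$$\frac{3}{4N_0(4+\gamma)},\qquad\frac{3(\xi_{g,v}-1)}{4N_0(4+\gamma)},\qquad\frac{\xi_{g,v}+4\gamma}{4N_0(4+\gamma)}.\tag{10}$$

The outcome $(0,1,0)$ has the remaining probability. The law of one episode is therefore affine in $\xi$.

**Step 4: Indistinguishability.** Under hypothesis $i\in\{0,1\}$, draw all cell parameters independently from $\mu_i$. If they are invalid, use a fixed valid instance instead. We pass from one hypothesis to the other by changing the prior of one cell at a time.

Under every intermediate prior, the parameters are independent, have mean 2 and are at most $\Xi$. By the multiplicative Chernoff bound, a given group has sum greater than $3N_0$ with probability at most $e^{-N_0/(6\Xi)}\le e^{-2L}$. Thus, except with probability $e^{-L}$, the parameters other than the one being changed sum to at most $3N_0$ in every group. Condition on such values. Since $\Xi\le N_0$, every value $\xi\in[1,\Xi]$ of the remaining parameter is valid.

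Let $P_\xi$ be the resulting episode law. By (8) and (10),

$$s:=\mathrm{TV}(P_1,P_\Xi)\le\frac{\Xi}{W^2rN_0(4+\gamma)}.$$

Because $P_\xi$ is affine, we can write $P_\xi=(1-s)P'+sP''_\xi$. Here $P'$ is a fixed probability law and $P''_\xi$ is a probability law affine in $\xi$. Condition on which of the $n$ episodes use $P''_\xi$. If at most $L$ do, the law of the data is a polynomial of degree at most $L$ in $\xi$. Its average is then the same under $\mu_0$ and $\mu_1$.

More than $L$ episodes use $P''_\xi$ with probability at most $(ens/L)^L$. This is at most $e^{-L}$ when

$$n\le\frac{W^2rN_0(4+\gamma)}{40e^2L}.\tag{11}$$

Summing over cells, under (11) the two laws of the dataset are within total variation distance $2Ze^{-L}\le0.02$.

**Step 5: Separation.** The means of (7) under the two priors differ by at least $\delta=\gamma/(8(4+\gamma))$. By Chebyshev's inequality, (7) is within $\delta/4$ of its mean except with probability $256/Z$. Including the event of invalid parameters, the exceptional probability under each hypothesis is at most $0.1$.

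Threshold any estimator at the midpoint of the two means. The two error probabilities of this test sum to at least $0.98$. Hence the probabilities that the estimator misses the return by at least $\delta/4$ sum to at least $0.78$. It follows that $\mathcal R_n\ge\delta/12$ whenever (11) holds.

In case (a), $\gamma\ge1/8$, so $\delta\ge1/264$. Also $W\gtrsim\varepsilon^{-(T-1)}/L^2$, so the right side of (11) is $\gtrsim N\varepsilon^{-(2T-1)}/L^5$.

In case (b), $\delta\ge1/(1280\sqrt r)$ and $W\gtrsim\varepsilon^{-(T-1)}$, so the right side of (11) is $\gtrsim rN\varepsilon^{-(2T-2)}/L$. ∎
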